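# A Zero-or-Linear Dwell-Time Law for Output-Based Leader Estimators over Unreliable Acyclic Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formation tracking over an unreliable network relies on a distributed leader estimator, whose convergence is certified by bounds on the average dwell time and on the outage ratio. This paper finds the true stability boundary for a fixed gain and a large number $N$ of followers. The network switches among acyclic digraphs with normalized weights. We assume that a single follower attached to the leader is stable, that the leader and coupling matrices have no common complex invariant subspace, and that the outage ratio is below an explicit limit. Then only two cases occur. Either the errors are bounded under all switching, uniformly in $N$, or the critical average dwell time is asymptotic to an explicit multiple of $N$. For a scalar output, the second case occurs whenever the leader has a sustained oscillation or a growing mode. For a harmonic leader with any anisotropic symmetric positive semidefinite coupling, alternation between two spanning trees already diverges with a dwell time that matches the threshold to leading order.

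## I. Introduction

In heterogeneous formation control, each follower usually reconstructs the leader's state from the outputs of its neighbors. Feng and Hu [1] study such an estimator over switching digraphs, some of which are disconnected. Once its auxiliary parameters are eliminated, their condition (13) reads
$$\tau_a>(1+\pi_b)\frac{\ln\mu}{\alpha_0-\pi_b\beta_0}.\tag{1}$$
Here $\tau_a$ is the average dwell time, $\pi_b$ bounds the ratio of disconnected to connected time, and $\mu,\alpha_0,\beta_0$ come from quadratic Lyapunov functions. It is natural to ask how much of (1) is an artifact of the proof. Which pairs $(\tau_a,\pi_b)$ does a given estimator really tolerate as the team grows?

Conditions such as (1) descend from [2] and are only sufficient; see also [3]. Several results suggest that neutrally stable leaders need no such condition. Suitable output coupling works on every fixed rooted digraph [4]. Isotropic state coupling works under directed switching [5], and passive couplings work on jointly connected undirected graphs [6]. Recent sufficient conditions cover unstable leaders [7] and commuting couplings [8], and [8] notes that instability can occur without commutativity. The limitations on network size in [9], [10] concern fixed graphs, while [11] computes growth rates under a dwell time for a given finite family of matrices. To our knowledge, no matching necessary condition is known for large switching networks.

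The contributions are as follows.

- Under Assumptions 1–3 and for normalized acyclic digraphs, the critical average dwell time is either zero for every $N$ or equal to $(1+\pi_b)\theta N(1+o(1))$. The constant $\theta$, given in (6), is computed from the dynamics of one follower (Theorems 1 and 2).
- We decide which case occurs for scalar outputs and for planar oscillating leaders (Proposition 1).
- For two classes of gains, divergence persists when every switching interval has length proportional to $N$. For a harmonic leader with anisotropic symmetric positive semidefinite coupling, two trees attain the exact constant (Theorem 3).

Several tools have precedents. Joining matrix products by irreducibility is standard [12]; the point here is that the loss does not depend on $N$. Formula (6) resembles linear spreading speeds [13]. The $L^1$ test in Proposition 1 is related to [14], and Theorem 3 uses a complex local limit theorem of the kind studied in [15].

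Section II states the problem, and Section III solves it. Section IV treats minimum dwell times. Sections V and VI give examples and conclusions.

## II. Preliminaries and Problem Formulation

### A. Mathematical Preliminaries

*Notation:* $\|\cdot\|$ is the maximum norm and its induced matrix norm, so the norm of a row vector is the sum of the moduli of its entries. The Euclidean norm is $|\cdot|$ and the spectral radius is $\rho$. The vector $\epsilon_i$ is a coordinate vector, and $\mathbf 1_U$ is the indicator of $U$. Constants $C$ may change from line to line but never depend on $N$.

We use two classical facts.

- *Burnside's theorem:* complex matrices with no common nontrivial invariant subspace generate, together with $I$, the full matrix algebra.
- *Puiseux expansions* [16, Ch. II]: if a matrix $T(s)$ is holomorphic near $s_*$, then for some integer $q\ge1$ the eigenvalues of $T(s_*+z^q)$ are holomorphic functions of $z$ near $0$.

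### B. Distributed Leader Estimator

The leader, node $0$, obeys $\dot x_0=A_0x_0$ and $y_0=C_0x_0$, with $x_0\in\mathbb R^n$. With $\zeta_0=x_0$, the estimator of [1] is
$$\dot\zeta_i=A_0\zeta_i-K_0C_0\sum_{j=0}^Na_{ij}^{\sigma(t)}(\zeta_i-\zeta_j),\qquad i=1,\dots,N.$$
Put $G=K_0C_0$ and $F=A_0-G$. Let $-\alpha$ and $\beta$ be the largest real parts of the eigenvalues of $F$ and $A_0$, respectively.

**Assumption 1:** $\alpha>0$ and $\beta\ge0$.

**Assumption 2:** $A_0$ and $G$ have no common invariant subspace of $\mathbb C^n$ other than $\{0\}$ and $\mathbb C^n$.

**Remark 1:** For a scalar output, Assumption 2 says that $(A_0,K_0,C_0)$ is a minimal realization. Indeed, a common invariant subspace either contains $K_0$ or lies in $\ker C_0$.

### C. Unreliable Communication Network

Let $\mathbb G_N$ be the set of acyclic digraphs on $\{0,\dots,N\}$ with nonnegative weights in which the leader has no incoming edge and each follower's incoming weights sum to $1$ or $0$. Thus a follower averages whatever it hears.

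A follower that hears nothing is an *orphan*. A graph without orphans is *connected*, since it contains a spanning tree rooted at the leader. A *tree* is a connected graph in which every follower has one parent. In the *star*, this parent is always the leader.

The errors $e_i=\zeta_i-x_0$ satisfy
$$\dot e=(I_N\otimes F+W_{\sigma(t)}\otimes G)e.\tag{2}$$
Here $W_{ij}=a_{ij}$ for $i\ne j$, while $W_{ii}$ is $1$ for an orphan and $0$ otherwise. In particular, $\|W\|\le1$.

Let $T^c(t)$ and $T^b(t)$ be the connected and disconnected time in $[0,t)$. Fix $\pi_b\ge0$. A piecewise constant signal with values in $\mathbb G_N$ is *$\tau_a$-admissible* if:

- $T^b(t)\le\pi_bT^c(t)$ for all $t$;
- for some finite $N_0$, every interval of length $t$ contains at most $N_0+t/\tau_a$ switches.

**Assumption 3:** $\gamma:=\pi_b\beta<\alpha$.

A *phase* is one graph held for a time $t>0$. Its transition matrix is
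$$\sum_{j\ge0}W^j\otimes M_j(t),\qquad\text{where}\quad e^{t(F+\lambda G)}=\sum_{j\ge0}\lambda^jM_j(t).\tag{3}$$
Let $T(s)=(sI-F)^{-1}G$. For $\operatorname{Re}s>-\alpha$, variation of constants gives
$$\int_0^\infty e^{-st}M_j(t)\,dt=T(s)^j(sI-F)^{-1},\qquad \|M_j(t)\|\le e^{\|F\|t}\frac{(\|G\|t)^j}{j!}.\tag{4}$$

### D. Main Objective

**Problem 1:** Let $\tau_N^*$ be the infimum of those $\tau_a>0$ for which all solutions of (2) are bounded under all $\tau_a$-admissible signals. Determine $\tau_N^*$ as $N\to\infty$.

The answer involves
$$\Lambda(\eta)=\ln\max_{\omega\in\mathbb R}\rho\big(T(-\eta+\mathrm i\omega)\big),\qquad \eta<\alpha,\tag{5}$$
$$\theta=\inf_{\gamma<\eta<\alpha}\frac{\Lambda(\eta)}{\eta-\gamma}.\tag{6}$$

**Definition 1:** The estimator is *fragile* if the norms of the transition matrices of (2), over all $N$ and all finite sequences of phases, are unbounded.

Divergence in one network of any size, under arbitrarily fast switching, is therefore enough for fragility.

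## III. The Exact Average Dwell Time

### A. Exponential Convergence above the Threshold

**Lemma 1:** Under Assumptions 1 and 3, $\Lambda$ is finite, convex and strictly increasing, $\Lambda(-\beta)\ge0$, and $0<\theta<\infty$.

*Proof:* The values of $T$ on the line $\operatorname{Re}s=-\eta$, together with $0$, form a compact set. For $\bar\Lambda>\Lambda(\eta)$, Cauchy's resolvent formula therefore gives
$$\|T(s)^j\|\le Ce^{j\bar\Lambda}\quad\text{on that line}.\tag{7}$$
Hence $\Lambda(\eta)=\lim_j j^{-1}\ln\sup_\omega\|T(-\eta+\mathrm i\omega)^j\|$. By the three-lines theorem, $\Lambda$ is convex.

If $A_0v=s_0v$ with $\operatorname{Re}s_0=\beta$, then $T(s_0)v=v$. Thus $\Lambda(-\beta)\ge0$. By analyticity, $T$ cannot be nilpotent on a whole line, so $\Lambda$ is finite.

Since $\Lambda(\eta)\to-\infty$ as $\eta\to-\infty$, all its slopes are positive. Finally, $\Lambda(\gamma)\ge0$ gives $\theta\ge\Lambda'(\gamma^+)>0$. ∎

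**Theorem 1:** Let Assumptions 1 and 3 hold, and let $\theta'>\theta$. For all large $N$, every solution of (2) decays exponentially under every $(1+\pi_b)\theta'N$-admissible signal.

*Proof:* Choose $\eta\in(\gamma,\alpha)$, $\bar\Lambda>\Lambda(\eta)$ and $\bar\beta>\beta$ such that $0<\bar\Lambda<\theta'(\eta-\pi_b\bar\beta)$.

For $j\ge1$, (7) bounds the transform in (4) by $Ce^{j\bar\Lambda}/(1+\omega^2)$ on $\operatorname{Re}s=-\eta$. Laplace inversion gives $\|M_j(t)\|\le Ce^{j\bar\Lambda-\eta t}$, and this also holds for $j=0$. A connected graph has $W^N=0$, so its phase has norm at most $Ce^{N\bar\Lambda-\eta t}$.

In a disconnected phase, the orphans grow at most like $Ce^{\bar\beta t}$. They act as inputs to the other followers, whose coupling matrix is nilpotent and has norm at most one. Such a phase therefore has norm at most $Ce^{N\bar\Lambda+\bar\beta t}$.

Multiplying these bounds yields
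$$\|e(t)\|\le\big(Ce^{N\bar\Lambda}\big)^{1+N_0+t/\tau_a}\exp\Big(-\frac{\eta-\pi_b\bar\beta}{1+\pi_b}\,t\Big)\|e(0)\|.$$
For $\tau_a=(1+\pi_b)\theta'N$ and large $N$, the right side decays exponentially. ∎

### B. Characterization of Fragile Estimators

Put $H(t)=e^{Ft}G$. For a real row vector $\xi$, let $w(t,\xi)$ be the supremum of $\xi e_i(t)$ over all $N$, all $i$, all $\|e(0)\|\le1$, and all switching among trees.

**Lemma 2:** This supremum is unchanged if all graphs of $\mathbb G_N$ are allowed, and
$$w(t,\xi)=\|\xi e^{Ft}\|+\int_0^tw\big(t-u,\xi H(u)\big)\,du.\tag{8}$$
In particular, fragility can always be realized with trees.

*Proof:* Iterating (8) produces the solution
$$\bar w(t,\xi)=\sum_{j\ge0}\int_{u_l\ge0,\ \sum u_l\le t}\big\|\xi H(u_1)\cdots H(u_j)e^{F(t-\sum u_l)}\big\|\,du.$$
Iterated variation of constants and $\|W\|\le1$ give $\xi e_i(t)\le\bar w(t,\xi)$ for arbitrary graphs. It remains to prove "$\ge$" in (8), because iteration then gives $w\ge\bar w$.

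On $[0,t]$, all the trajectories concerned are uniformly bounded and uniformly Lipschitz. Partition $[0,t]$ into short intervals with midpoints $t_l$. For each $l$, choose a switching tree network and a follower that nearly attain $w(t_l,\xi H(t-t_l))$.

Run these networks side by side under a common leader. Add one follower that listens to the $l$th chosen follower during the $l$th interval, and choose its initial state $v$ so that $\|v\|\le1$ and $\xi e^{Ft}v=\|\xi e^{Ft}\|$. Refining the partition proves the inequality. ∎

**Proposition 1:** Let Assumptions 1 and 2 hold.

1. Suppose the output is scalar, and put $h(t)=C_0e^{Ft}K_0$. The estimator is fragile if and only if $\int_0^\infty|h|>1$. This holds unless $h\ge0$ and the only eigenvalue of $A_0$ in the closed right half-plane is a simple zero.
2. If $n=2$ and $A_0$ has eigenvalues $\pm\mathrm i\omega\ne0$, the estimator is fragile.

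*Proof:* Step (i). For a scalar output, (8) shows that $y=w(\cdot,C_0)$ solves
$$y(t)=\|C_0e^{Ft}\|+(|h|*y)(t),$$
and that $w$ is bounded exactly when $y$ is. If $y$ is bounded, Laplace transformation gives $\int e^{-st}|h|\le1$ for all $s>0$. Hence $\int|h|\le1$.

Conversely, by controllability, $\xi\mapsto\int_0^\infty|\xi e^{Fu}K_0|\,du$ is a norm. Therefore $\|C_0e^{Ft}\|\le C\int_t^\infty|h|$. If $\int|h|\le1$, the constant $C$ is a supersolution of the equation for $y$, so $y\le C$.

Next, the transform of $h$ satisfies $1-\hat h(s)=\det(sI-A_0)/\det(sI-F)$. Suppose $\int|h|\le1$, and let $s_0$ be an eigenvalue of $A_0$ with $\operatorname{Re}s_0\ge0$. Then $\hat h(s_0)=1$ forces $e^{-s_0t}h(t)=|h(t)|$. Thus $s_0=0$ and $h\ge0$. The zero is simple because $\int th(t)\,dt>0$.

Step (ii). In the planar case, suppose $w$ is bounded. Let $A_0v=\mathrm i\omega v$ with $\|v\|=1$. The map $\xi\mapsto\xi v$ identifies real rows with $\mathbb C$.

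Along some sequence $s\downarrow0$, the seminorms $s\int_0^\infty e^{-st}w(t,\xi)\,dt$ converge to a seminorm $\nu(\xi)$. The empty graph shows that $\nu(\xi)\ge|\xi v|$, so $\nu$ is a norm. By (8), $\nu(\xi)\ge\int_0^\infty\nu(\xi H(u))\,du$.

Let $\xi$ attain $m=\max|\xi v|/\nu(\xi)$. Since $v=\int_0^\infty e^{-\mathrm i\omega u}H(u)v\,du$,
$$|\xi v|\le\int|\xi H(u)v|\,du\le m\int\nu(\xi H(u))\,du\le m\nu(\xi)=|\xi v|.$$
Equality throughout has two consequences. First, $\xi H(u)v$ is a nonnegative multiple of $e^{\mathrm i\omega u}\xi v$. Second, $\xi H(u)$ is again a maximizer, except at its isolated zeros.

The maximizing directions are therefore dense, so every nonzero $\xi$ is a maximizer. Taking $u=0$ shows that every $\xi$ is a left eigenvector of $G$. Then $G$ is a multiple of $I$, contrary to Assumption 2. ∎

### C. Construction of Destabilizing Signals

The first lemma joins switching sequences at a cost that is independent of the network size.

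**Lemma 3:** Under Assumptions 1 and 2, there are constants $B\ge1$ and $k_0$ with the following property for every $N\ge3$. Let $P_1,\dots,P_k$ be transition matrices of finite sequences of phases, and suppose $\prod_l\|P_l\|>B^k$. Then some periodic signal has an exponentially growing solution and runs cyclically through these sequences, with at most $k_0$ tree phases inserted after each.

*Proof:* Step (i). Call a product of matrices $M_0(t)$ and $M_1(t)$, with arbitrary times $t>0$, a *word*. The real span of all words is a closed algebra. It contains $I=M_0(0)$, $F=\dot M_0(0)$ and $G=\dot M_1(0)$. By Burnside's theorem, it is $\mathbb R^{n\times n}$.

The words containing a letter $M_1$ span a nonzero two-sided ideal, and hence the whole algebra. So do the products of two such words. Fix an expansion of each matrix unit in words with at least two letters $M_1$.

Step (ii). For $i\notin U$, consider the tree in which the followers in $U$ listen to $i$ and all others listen to the leader. By (3), its transition matrix minus that of the star is
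$$\mathbf 1_U\epsilon_i^T\otimes M_1(t).\tag{9}$$

Let $Y$ be a word with $l\ge2$ letters $M_1$, and choose followers $i_0,\dots,i_{l-1}$ with consecutive terms distinct. Replace each letter $M_0$ by a star phase. Replace the letters $M_1$, from right to left, by the differences (9) for
$$(i_0,\{i_1\}),\ \dots,\ (i_{l-2},\{i_{l-1}\}),\ (i_{l-1},U).$$
The product is $\mathbf 1_U\epsilon_{i_0}^T\otimes Y$.

As $N\ge3$, the last relay $i_{l-1}$ can be any follower other than $i_0$. Every set $U$ is a disjoint union of two sets that each avoid such a follower, so all $U$ can be obtained.

Now take $x\in\{\pm1\}^{nN}$ and a coordinate row $\ell$. The matrix $x\ell$ is a signed sum of $2n$ matrices $\mathbf 1_U\epsilon_{i_0}^T\otimes E$, with $E$ a matrix unit. Consequently,
$$x\ell=\sum_rc_rR_r,\qquad\sum_r|c_r|\le B,\tag{10}$$
where each $R_r$ comes from at most $k_0$ tree phases. The constants depend only on the expansions fixed in Step (i).

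Step (iii). Choose $x_l,\ell_l$ as above with $\ell_lP_lx_l=\|P_l\|$, and put
$$Z=(x_1\ell_k)P_k\cdots(x_3\ell_2)P_2(x_2\ell_1)P_1.$$
Then $\operatorname{tr}Z^Q=(\prod_l\|P_l\|)^Q$. Expand every factor $x\ell$ by (10). Some resulting transition matrix has trace of modulus at least $(B^{-k}\prod_l\|P_l\|)^Q$. For large $Q$ this exceeds $nN$, so that matrix has spectral radius greater than one. Repeat its phases periodically. ∎

The inserted phases count as switches, so Lemma 3 must be used rarely. The next two lemmas provide long sequences that need no insertions. Put
$$r_N(t)=\max_{0\le j<N}\rho(M_j(t))\ge e^{-\alpha t}.$$

**Lemma 4:** Let Assumption 1 hold. For all $t>0$ and $L\ge1$, some sequence of $L$ tree phases of length $t$ has norm at least $(r_N(t)/2)^L$. Moreover, for each fixed $\eta<\alpha$ and all $N>n$,
$$e^{N\Lambda(\eta)}\le CN\Big(1+\int_1^\infty e^{\eta t}r_N(t)\,dt\Big).\tag{11}$$

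*Proof:* Let $j$ attain $r_N(t)$. If $j=0$, use stars. Otherwise take the path $0\to i_0\to\dots\to i_j$, and attach all remaining followers to the leader. Form a second tree by reattaching $i_1$ to the leader.

The difference of the two transition matrices is supported in block column $i_0$, and its $(i_j,i_0)$ block is $M_j(t)$. Multiply $L$ such differences, reversing the order of $i_0,\dots,i_j$ each time. The product has a block $M_j(t)^L$ and is a signed sum of $2^L$ transition matrices. This proves the first claim.

For $j\ge1$,
$$\operatorname{tr}T(s)^j=j\int_0^\infty e^{-st}\,\frac{\operatorname{tr}M_j(t)}{t}\,dt.$$
Indeed, by (4) the two sides have the same derivative, and both vanish as $s\to+\infty$. Also by (4), $|\operatorname{tr}M_j(t)|\le Ct$ on $[0,1]$, uniformly in $j\ge1$.

Fix a point $s$ attaining (5). Inverting the Vandermonde matrix of the distinct nonzero eigenvalues of $T(s)$ gives
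$$\rho(T(s))^N\le C\max_{N-n\le j<N}|\operatorname{tr}T(s)^j|.$$
Since $|\operatorname{tr}M_j|\le nr_N$ for $j<N$, (11) follows. ∎

When $\Lambda(0)=0$, a chain gives no exponential amplification. It can, however, store an error almost without loss. We send a wave packet around a ring of followers and keep moving the leader's point of attachment out of its way.

**Lemma 5:** Let Assumption 1 hold and suppose $\Lambda(0)=0$, so that $\beta=\gamma=0$. Fix $\theta'<\theta$ and $L\ge1$. For all large $N$, some sequence of $L$ tree phases, each longer than $\theta'N$, has norm at least $1/2$.

*Proof:* Step (i): a slow branch. Take $\eta_k\downarrow0$, points $s_k$ attaining $\Lambda(\eta_k)$, and dominant eigenvalues $\mu_k$ of $T(s_k)$. The $s_k$ are bounded because $|\mu_k|\ge1$. Along a subsequence, $s_k=\mathrm i\omega+z_k^q$ and $\mu_k=\mu(z_k)$, where $z_k\to0$ and $\mu$ is a single holomorphic eigenvalue branch with $|\mu(0)|=1$.

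Write $\mu(z)=\mu(0)e^{-g(z)}$ with $g(0)=0$. Since $T(\infty)=0$, no nonzero eigenvalue of $T$ is constant, so $g\not\equiv0$. Let $az^l$ be its leading term.

By Lemma 1, $\rho(T(s))\le1$ for $\operatorname{Re}s\ge0$. On the unit circle, therefore,
$$\{\operatorname{Re}z^q\ge0\}\subseteq\{\operatorname{Re}(az^l)\ge0\}.$$
Both sets are finite unions of closed arcs of total length $\pi$, so they coincide. Hence $l=q$ and $a>0$.

As a function of $s$, $g$ has derivative $a+o(1)$. Integrate horizontally from $s_k$ to the imaginary axis, where $\operatorname{Re}g\ge0$. This gives
$$\Lambda(\eta_k)=-\operatorname{Re}g(z_k)\le(a+o(1))\eta_k,$$
so $a\ge\theta$.

Step (ii): a packet. Choose a holomorphic eigenvector $v(z)$ for $\mu(z)$ with $\|v(0)\|=1$. It is obtained from a meromorphic one by multiplying by a power of $z$ and a constant.

Let $\delta=N^{-\kappa}$ with $q/(q+1)<\kappa<1$. Let $\phi\ge0$ be smooth, supported in $(1,2)$, with integral one. With $z=(\mathrm i\delta y)^{1/q}$, define
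$$\chi_j(t)=\int\phi(y)\,e^{\mathrm i(\omega+\delta y)t}\mu(z)^jv(z)\,dy.$$
Then $\dot\chi_j=F\chi_j+G\chi_{j-1}$ exactly.

Up to a unimodular factor independent of $y$, the integrand equals
$$\phi(y)\,e^{\mathrm i\delta y(t-aj)}\Big[e^{-j(g(z)-az^q)}v(z)\Big].$$
Since $N\delta^{1+1/q}\to0$, the bracket tends to $v(0)$ with all its $y$-derivatives, uniformly for $0\le j\le LN$. Thus
$$\|\chi_j(t)\|\le1+o(1),\qquad\|\chi_j(aj)\|=1+o(1).\tag{12}$$
Put $m=\lfloor\varepsilon N\rfloor$ for a small fixed $\varepsilon>0$. Repeated integration by parts gives, for every $k$,
$$\|\chi_j(t)\|=O(N^{-k})\quad\text{whenever }|t-aj|\ge am.\tag{13}$$

Step (iii): the ring. Label the followers modulo $N$ and put $b=N-2m$. For $l=0,\dots,L-1$, use the path
$$\text{leader}\to lb+1\to lb+2\to\dots\to lb+N$$
during $[a(lb+m),\,a((l+1)b+m)]$. Each phase has length $ab$, which exceeds $\theta'N$ when $\varepsilon$ is small.

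In phase $l$, compare the state of follower $j\bmod N$ with $\chi_j$, for $lb<j\le lb+N$. Start with the two equal. There are only two sources of discrepancy:

- the first follower lacks the input $G\chi_{lb}$;
- at the next switch, $\chi_j$ is replaced by $\chi_{j+N}$ for $lb<j\le(l+1)b$.

Every term involved satisfies (13).

On the imaginary axis, $T$ is bounded and $\rho(T)\le1$. Schur triangularization gives $\|T^j\|\le C(1+j)^{n-1}$ there. As in Theorem 1, every connected phase then has norm at most $CN^n$. Since $L$ is fixed, the total discrepancy tends to zero.

By (12), the initial state has norm at most $1+o(1)$, while follower $Lb+m$ ends with norm $1+o(1)$. A real matrix has the same induced maximum norm over $\mathbb R$ and $\mathbb C$, so the claim follows. ∎

### D. Exponential Divergence below the Threshold

**Theorem 2:** Under Assumptions 1–3, exactly one of the following holds.

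1. The estimator is not fragile. Then $\|e(t)\|\le C\|e(0)\|$ for all $N$ and all switching in $\mathbb G_N$, and $\tau_N^*=0$.
2. The estimator is fragile. Then
$$\boxed{\ \lim_{N\to\infty}\frac{\tau_N^*}{N}=(1+\pi_b)\inf_{\pi_b\beta<\eta<\alpha}\frac{\Lambda(\eta)}{\eta-\pi_b\beta}\ }\tag{14}$$
More precisely, for $0<\theta'<\theta$ and all large $N$, some periodic $(1+\pi_b)\theta'N$-admissible signal has an exponentially growing solution. This signal uses only trees and the empty graph.

The second case occurs whenever $\Lambda(0)>0$, and in particular whenever $\beta>0$.

*Proof:* The first case is immediate from Definition 1. By Theorem 1, it remains to construct the divergent signals.

Step (i). Suppose $\Lambda(0)>0$, and put $f(t)=\ln(r_N(t)/2)+\gamma t$. We claim that for all large $N$, the convex hull of the graph of $f$ on $(0,\infty)$ contains a point $(\bar t,\bar f)$ with $\bar t>\theta'N$ and $\bar f>0$.

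If not, separate this hull from the open quadrant just described. The separating line is not vertical, because $t$ is unbounded. For infinitely many $N$, we obtain $u_N\ge0$ with $f(t)\le-u_N(t-\theta'N)$, that is,
$$r_N(t)\le2e^{u_N\theta'N-(\gamma+u_N)t}\qquad(t>0).$$
Since $r_N(t)\ge e^{-\alpha t}$, we have $u_N\le\alpha-\gamma$. Pass to a subsequence with $u_N\to u$. By (11),
$$\Lambda(\eta)\le u\theta'\qquad\text{for all }\eta<\gamma+u.$$
If $u=0$, continuity gives $\Lambda(\gamma)\le0$, which is false. If $u>0$, letting $\eta\uparrow\gamma+u$ gives $\theta\le\theta'$, which is also false. The claim follows.

Write such a point as $\sum_{l=1}^kp_l(t_l,f(t_l))$. As the inequalities are strict, we may take the weights $p_l$ rational. Choose $L$ so that every $Lp_l$ is an integer. Let $P_l$ come from Lemma 4, with $Lp_l$ phases of length $t_l$. Let $P_{k+1}$ be the empty graph held for time $\pi_bL\bar t$, omitted if $\pi_b=0$. Its norm is at least $e^{\gamma L\bar t}$.

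The product of the norms is at least $e^{L\bar f}$, which exceeds $B^{k+1}$ for large $L$. Lemma 3 now gives a divergent periodic signal. Each round has at most $L+1+(k+1)k_0$ phases and lasts at least $(1+\pi_b)L\bar t$. Its outage follows at least $L\bar t$ units of connected time in the same round. For large $L$, the signal is therefore $(1+\pi_b)\theta'N$-admissible. This also proves fragility.

Step (ii). Suppose $\Lambda(0)=0$ and the estimator is fragile. By Lemma 2, some fixed network has a sequence of $k_1$ tree phases with norm greater than $2B^3$. Attaching extra followers to the leader gives such a sequence $P_1$ for every larger $N$.

Fix $\theta''\in(\theta',\theta)$ and then $L$ so that
$$L\theta''>\theta'(L+k_1+1+3k_0).$$
For large $N$, let $P_2$ come from Lemma 5, applied with $\theta''$. Let $P_3$ be the empty graph held for time $\pi_bL\theta''N$, again omitted if $\pi_b=0$. Its norm is at least one.

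The product of the norms exceeds $B^3$, so Lemma 3 applies. The choice of $L$ makes the resulting signal $(1+\pi_b)\theta'N$-admissible. ∎

**Remark 2:** Formula (14) confirms the shape of (1) and identifies the best constants. Assumption 3 is sharp up to its endpoint. If $\gamma>\alpha$, Lemma 3 applied to a long star phase and an outage gives $\tau_N^*=\infty$ for $N\ge3$.

**Remark 3:** With uncorrupted state feedback, the formation error in [1] is the output of a stable filter driven by $e_i$. It therefore decays exponentially above the threshold. With several leaders, the difference of two estimator trajectories obeys (2) with the leaders merged. Below the threshold, a fragile estimator can thus produce unbounded estimates even when all leaders are bounded.

## IV. Divergence under a Minimum Dwell Time

An average dwell time permits occasional bursts of fast switching. The next result does not use them.

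**Theorem 3:**

1. Let Assumption 1 hold and let $\Lambda(0)>0$. There is $c_1>0$ such that, for all large $N$, some periodic switching among trees, with every phase longer than $c_1N$, has an exponentially growing solution.
2. Let $n=2$ and $A_0=-A_0^T\ne0$. Let $G=G^T\ge0$ not be a multiple of $I$, and put $c=\operatorname{tr}G/2$. Then $\theta=1/c$. For all large $N$, alternating between two suitable trees with a common phase length $N/c-O(\sqrt N)$ gives an exponentially growing solution.

*Proof:* For part 1, apply (11) with some $\eta<0$ for which $\Lambda(\eta)>0$. It shows that $\sup_tr_N(t)$ grows exponentially in $N$. Since $r_N(t)\le e^{(\|F\|+\|G\|)t}$, some $t>c_1N$ and some $1\le j<N$ satisfy $\rho(M_j(t))>2$.

For even $L$, the product of differences in Lemma 4 has trace $\operatorname{tr}M_j(t)^L$. For a suitable large even $L$, its modulus exceeds $2^LnN$. One of the $2^L$ transition matrices then has spectral radius greater than one.

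Part 2 takes three steps.

Step (i). Let $\pm\mathrm i\omega$ be the eigenvalues of $A_0$, with $\omega>0$. A unit eigenvector $v$ of $F+\lambda G=A_0-(1-\lambda)G$ with eigenvalue $s$ satisfies
$$\operatorname{Re}s=-(1-\operatorname{Re}\lambda)\,v^*Gv.$$
If $Gv=0$, then $v$ and $\bar v$ are independent eigenvectors of $A_0$, which forces $G=0$. Hence $F+\lambda G$ is Hurwitz whenever $\operatorname{Re}\lambda<1$.

Put $\Delta=c^2-\det G>0$. The eigenvalues are $c(\lambda-1)\pm\mathrm i\sqrt{\omega^2-\Delta(\lambda-1)^2}$. At $\lambda=e^z$, the upper one equals
$$\mathrm i\omega+cz+\tfrac12Dz^2+O(z^3),\qquad D=c-\mathrm i\Delta/\omega.\tag{15}$$

A number $\mu\ne0$ is an eigenvalue of $T(s)$ exactly when $s$ is an eigenvalue of $F+G/\mu$. Thus $\Lambda(0)=0$, and the maximum is attained only at $s=\pm\mathrm i\omega$, $\mu=1$. By (15), the branch in Lemma 5 has $a=1/c$, so $\theta\le1/c$. Evaluating it at $\mathrm i\omega-\eta$ gives $\theta=\Lambda'(0^+)\ge1/c$.

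Step (ii). Put $x=(j-ct)/\sqrt t$, and extract $M_j(t)$ from (3) by Cauchy's formula on $|\lambda|=e^{-1/\sqrt t}$. Outside a small fixed neighborhood of $1$, Step (i) bounds the contribution by $e^x$ times an exponentially small factor.

Inside it, substitute $z=(-1+\mathrm iy)/\sqrt t$. By (15), the integrand is bounded by $Ce^{x-cy^2/4}$. Dominated convergence gives, uniformly in $j$,
$$\sqrt t\,M_j(t)=2\operatorname{Re}\big[e^{\mathrm i\omega t}\psi(x)\Pi\big]+o(1)e^x,\qquad |M_j(t)|\le\frac{Ce^x}{\sqrt t}.\tag{16}$$
Here $\psi(x)=(2\pi D)^{-1/2}e^{-x^2/(2D)}$ and $\Pi=\frac12(I-\mathrm iA_0/\omega)$.

Let $\Psi(X)=\int_{-\infty}^X\psi$. As $X\to\infty$, we have $1-\Psi(X)\sim D\psi(X)/X$. The argument of this quantity winds indefinitely because $D$ is not real. We can therefore fix $X>0$ with $|\Psi(X)|>1$.

Summing (16) shows that
$$S=\sum_{j<ct+X\sqrt t}M_j(t)$$
equals $|\Psi(X)|$ times a rotation, up to $o(1)$.

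Step (iii). Let $m=\lceil Y\sqrt N\rceil$, where $Y$ is a large constant. Split the followers into groups $U$ and $V$ of size $m$, and a remainder $R$. The first tree is a path from the leader through $U$ and then $R$, with all of $V$ attached to its last node. The second tree exchanges $U$ and $V$.

The leaves have depth $d=N-m+1$. Define $t$ by $ct+X\sqrt t=d$, so that $t=N/c-O(\sqrt N)$. By (16),
$$\sum_{j<d}|M_j(t)|\le C_1,\qquad\sum_{j<d-m}|M_j(t)|\le\varepsilon.$$
Here $C_1\ge1$ does not depend on $Y$, and $\varepsilon$ is as small as we wish when $Y$ is large.

Suppose that, at the start of a phase of the first tree, some $v\ne0$ satisfies
$$|e_i-v|\le\varepsilon|v|\quad(i\in U),\qquad|e_i|\le2C_1|v|\quad(\text{all }i).\tag{17}$$
At its end, each $i\in V$ has state $v'+M_0(t)e_i$, with a common vector $v'$. For any follower, its ancestors outside $U$, including itself, are at distance less than $d-m$. Consequently,
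$$|v'-Sv|\le(3C_1+1)\varepsilon|v|,$$
and every final state has norm at most $C_1(1+3\varepsilon)|v|$.

For small $\varepsilon$ and large $N$, it follows that $|v'|\ge\frac12(1+|\Psi(X)|)|v|$. Since $M_0(t)\to0$, (17) holds again with $(V,v')$ in place of $(U,v)$. Start with all $e_i$ equal and nonzero, and iterate. ∎

## V. Illustrative Examples

*Case 1: Anisotropic state coupling.* Let $A_0\ne0$ be a planar skew-symmetric matrix, and let $G=\operatorname{diag}(\kappa_1,\kappa_2)>0$. By Step (i) of Theorem 3, the estimator converges on every fixed rooted digraph.

If $\kappa_1=\kappa_2$, the vectors $e^{-A_0t}e_i$ follow first-order consensus and are bounded under all switching. If $\kappa_1\ne\kappa_2$, however slightly, Theorems 1 and 3 show that the minimum dwell time needed on trees is asymptotic to $2N/(\kappa_1+\kappa_2)$.

*Case 2: Scalar output.* Let $A_0=-A_0^T\ne0$, let $(A_0,C_0)$ be observable, and take $K_0=\kappa C_0^T$ with $\kappa>0$. Let $\mathrm i\omega_k$ and $v_k$ be the eigenvalues and Euclidean unit eigenvectors of $A_0$.

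On the imaginary axis, $1/\hat h-1$ is purely imaginary. It vanishes exactly at the points $\mathrm i\omega_k$, with derivative $1/(\kappa|C_0v_k|^2)$. Proposition 1 and Theorem 2 give
$$\tau_N^*\sim\frac{(1+\pi_b)N}{\kappa\min_k|C_0v_k|^2}.$$

*Case 3: The design in [1].* There
$$A_0=\begin{bmatrix}1&-3\\2&-1\end{bmatrix},\qquad G=\begin{bmatrix}0.0339&-0.1572\\-0.0175&0.4551\end{bmatrix}.$$
The matrix $F$ has negative trace and positive determinant. The eigenvalues of $A_0$ are $\pm\mathrm i\sqrt5$, while those of $G$ are real and distinct, so the two matrices share no eigenvector. By Proposition 1, this design is fragile, and (14) holds for every $\pi_b\ge0$.

## VI. Conclusion

Under Assumptions 1–3, a fixed leader estimator over normalized acyclic digraphs either stays uniformly bounded under all switching or needs the average dwell time (14). Divergence in a single small network thus forces a requirement that grows linearly with the team, with an exactly known constant.

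The lower bounds extend to any graph family that contains the trees and the empty graph. We have not determined the threshold for families with directed cycles. In the non-fragile case we have proved boundedness only, not convergence.

## References

[1] Z. Feng and G. Hu, "Resilient time-varying output formation tracking of linear multi-agent systems against unbounded FDI sensor attacks and unreliable digraphs," arXiv:2105.02427, 2021.

[2] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," *Proc. IEEE CDC*, 1999.

[3] G. Wen, Z. Duan, G. Chen, and W. Yu, "Consensus tracking of multi-agent systems with Lipschitz-type node dynamics and switching topologies," *IEEE Trans. Circuits Syst. I*, vol. 61, 2014.

[4] S. E. Tuna, "Conditions for synchronizability in arrays of coupled linear systems," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[5] L. Scardovi and R. Sepulchre, "Synchronization in networks of identical linear systems," *Automatica*, vol. 45, 2009.

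[6] Y. Su and J. Huang, "Stability of a class of linear switching systems with applications to two consensus problems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[7] Y. Chen, T. Liu, and J. Huang, "Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems," arXiv:2602.07975, 2026.

[8] S. Koo, J. G. Lee, and H. Shim, "On stability of a distributed observer over switching networks: The case of commutative coupling," arXiv:2609.26065, 2026.

[9] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[10] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 2023.

[11] Y. Chitour, N. Guglielmi, V. Yu. Protasov, and M. Sigalotti, "Switching systems with dwell time: Computing the maximal Lyapunov exponent," *Nonlinear Anal. Hybrid Syst.*, vol. 40, 2021.

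[12] D.-J. Feng, "Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices," *Israel J. Math.*, vol. 170, 2009.

[13] W. van Saarloos, "Front propagation into unstable states," *Phys. Rep.*, vol. 386, 2003.

[14] M. A. Dahleh and Y. Ohta, "A necessary and sufficient condition for robust BIBO stability," *Syst. Control Lett.*, vol. 11, 1988.

[15] P. Diaconis and L. Saloff-Coste, "Convolution powers of complex functions on $\mathbb Z$," *Math. Nachr.*, vol. 287, 2014.

[16] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.
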